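# Multiplayer Homicidal Chauffeur Reach-Avoid Games with Small Capture Radii: A Sharp First-Order Delay Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers a reach-avoid differential game in which faster Dubins cars defend a planar region against one simple-motion evader. The winning conditions of Yan et al. (2023) require every car in use to have a large capture radius, and they use at most two cars per evader. We determine how much can be gained from further cars whose radii are too small for capture. For a fixed number of such cars, and to first order as their radii tend to zero, each car lowers the evader's long-run speed by the fraction $2\alpha r/(\kappa\ell(\alpha))$, and these fractions add. Here $\alpha$ is the speed ratio, $r$ the capture radius, $\kappa$ the turning radius, and $\ell$ an explicit function. We give a pursuit strategy with memory that enforces this loss, and an evasion strategy showing that no larger loss can be enforced unless a car starts very close to the evader. For teams that also contain a car able to capture, this determines the region that the evader can reach, to the same order and up to an additive constant. Finally, for every $N\ge2$, we give an open set of long-range states in which one capturing car and $N$ cars of sufficiently small radius protect a convex goal with a margin proportional to the range, while every proper subcoalition loses.

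## 1 Introduction

*Problem motivation and description:* A fast vehicle with a wide turning circle and a short reach is easy to dodge. In a game of pure pursuit it is therefore of little use. In a reach-avoid game, however, each dodge may cost the evader some progress, and the accumulated delay may let a better-equipped defender arrive in time. We ask how large this delay is when both sides play well. The answer shows how far the known winning conditions for Homicidal Chauffeur reach-avoid games can be extended to such vehicles.

*Literature review:* In the Homicidal Chauffeur game, a single car cannot force capture from all states if its capture radius is small compared with its turning radius (Isaacs, 1965; Merz, 1971). Guarantees for the reach-avoid version have accordingly been obtained for large radii. Yan et al. (2021) treat one car guarding a half-plane. The work closest to ours is Yan et al. (2023), which introduces pursuit enclosure functions (PEFs) and enclosure region pursuit (ERP) winning for convex goals. There, a coalition is described by the intersection of its members' enclosure regions, and two members determine the distance from this intersection to the goal. Winning strategies are then given for one or two cars, each of which must satisfy

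$$\alpha>3,\qquad \frac r\kappa>1+\frac{3\alpha^2+4\alpha-3}{(\alpha-1)^2(\alpha-3)}. \tag{1}$$

The recent capture law of Patra et al. (2026) also needs $r>\kappa$. Bopardikar et al. (2009) show that sufficiently many cars can confine an evader. Our concern is with cars that are too few to do so.

Zhao and Ji (2026) derive the known coalition bounds from Helly's theorem. For faster simple-motion pursuers, they show that the intersection of the individual regions decides the game exactly. Their large minimal coalitions come from slower pursuers, several targets or obstacles. Our example has faster pursuers, one convex goal and no obstacles.

Several tools below are classical. Sweeping adjacent strips in the frame of a moving target is the crossover barrier of Koopman (1946), and Washburn (2010) studies barriers against an intruder who sees them. Dodging finitely many pursuers while staying near a ray goes back to Chernous'ko (1976), whose pursuers are slower than the evader. We also use parallel pursuit (Petrosjan, 1993), control with a guide (Krasovskii and Subbotin, 1988), and the radial choice of direction of Blackwell (1956). The path problem of Section 3 is a special case of Dubins motion in a constant wind (Techy and Woolsey, 2009; Bakolas and Tsiotras, 2013), for which we give a direct proof. To our knowledge, the delay that non-capturing cars can impose on a reacting evader has not been determined before.

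*Contributions:* The number of cars is fixed, and every speed ratio may be any number larger than one. We call the cars with small capture radii *sweepers*.

1. We show that the sweepers can lower the evader's long-run speed, in all directions, by the fraction $(1-o(1))\mu$ as their radii tend to zero. Here $\mu=\sum_i2\alpha_ir_i/(\kappa_i\ell(\alpha_i))$.
2. We prove a matching bound. An evader that starts a fixed distance away from the sweepers can avoid them forever, stay near any ray, and lose at most the fraction $(1+o(1))\mu$ of its speed.
3. For teams that also contain a car able to capture, we find the first-order correction to the positional PEF, up to an additive constant. Each sweeper contributes in proportion to the length of the evader's route that lies outside that sweeper's enclosure region.
4. For small enough radii, we construct open sets of long-range states in which all of $N+1$ cars are needed. No choice of PEFs that gives a valid safe-distance test for one and two cars can certify these states.

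*Paper organization:* Section 2 states the game. Section 3 computes the time that a car needs between two costly passes. Section 4 proves the two bounds on the evader's speed, and Section 5 applies them to mixed teams. Section 6 treats coalition reduction, Section 7 lists numerical values, and Section 8 concludes.

*Notation:* We write $\|\cdot\|$ for the Euclidean norm, $e_\theta=(\cos\theta,\sin\theta)$ and $a_+=\max\{a,0\}$. Table 1 collects the main symbols.

**Table 1. Notation**

| Symbol | Description | Symbol | Description |
|---|---|---|---|
| $\mathcal K,\mathcal W$ | index sets of captors and sweepers | $f_i$ | positional PEF of $P_i$ |
| $\rho_i(n)$ | radius of the enclosure region in direction $n$ | $T_i$ | return time of $P_i$ |
| $\mu_i,\mu$ | delay rate of $P_i$, total delay rate | $\lambda$ | lag of the evader |
| $\Lambda$ | delay along a segment | $F$ | team enclosure function |

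## 2 Problem Statement

### 2.1 Homicidal Chauffeur reach-avoid games

We scale time so that the evader $E$ has maximum speed one. The evader and the finitely many pursuers $P_i$ move in $\mathbb R^2$ according to

$$\dot x_E=u_E,\qquad \dot x_{P_i}=\alpha_ie_{\theta_i},\qquad \dot\theta_i=\alpha_iu_i/\kappa_i,$$

where $\|u_E\|\le1$, $|u_i|\le1$, $\alpha_i>1$ and $\kappa_i>0$. Capture occurs when $\|x_{P_i}-x_E\|\le r_i$ for some $i$, where $r_i>0$. The initial positions are $x_E^0$ and $x_{P_i}^0$, and $E$ is not captured initially.

The goal $\Omega_{\rm goal}$ is compact and convex, with nonempty interior. A coalition *wins* if it can prevent $E$ from reaching the goal uncaptured. The evader *beats* a coalition if it can reach the goal uncaptured whatever that coalition does.

### 2.2 Information structure

A strategy reads the positions and headings at a sequence of instants, finitely many in each bounded interval. It chooses a piecewise constant input up to the next instant, and it may remember earlier readings.

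Every guarantee below holds against all measurable inputs of the other side. Our evasion strategies therefore also succeed against pursuers who observe the evader's current input, as they do in Yan et al. (2023). Our pursuit strategies do not need that input, but they do use memory.

### 2.3 Enclosure regions, captors and sweepers

In Yan et al. (2023), a PEF assigns to the state of $P_i$ and $E$ a compact, strictly convex *enclosure region* containing $x_E$. The *safe distance* of a coalition is the distance from the intersection of its members' regions to the goal. A state is *ERP winning* if the coalition can keep the safe distance positive.

Their *positional PEF* has the region $\{f_i\ge0\}$. At the initial state it is given by

$$f_i(x)=\|x-x_{P_i}^0\|-\alpha_i\|x-x_E^0\|-r_i .$$

For a unit vector $n$, the function $s\mapsto f_i(x_E^0+sn)$ is positive at $s=0$ and decreases at rate at least $\alpha_i-1$. Let $\rho_i(n)$ be its zero. For $s,\xi\ge0$ we then have

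$$\begin{aligned}f_i(x_E^0+sn)\le\xi&\ \Rightarrow\ s\ge\rho_i(n)-\xi/(\alpha_i-1),\\ f_i(x_E^0+sn)\ge-\xi&\ \Rightarrow\ s\le\rho_i(n)+\xi/(\alpha_i-1).\end{aligned}\tag{2}$$

**Definition 1** (Captor). A pursuer is a *captor* if, for every $d$, it can force capture on its own from all states at distance at most $d$, within a time that depends only on $d$.

Every car satisfying (1) is a captor, by the following standard argument.

**Lemma 1** (Sufficient condition for a captor). *If $r_i/\kappa_i>1+1/\alpha_i$, then $P_i$ is a captor.*

*Proof.* Before capture, the line of sight rotates at rate at most $\omega'=(\alpha_i+1)/r_i$. This is smaller than the maximal turn rate $\omega=\alpha_i/\kappa_i$. Every $h$ time units, let the car read the line of sight, turn towards it at rate $\omega$, and go straight once that heading is reached.

In each step, the heading error either falls by at least $(\omega-\omega')h$ or ends at a value at most $\omega'h$. After a bounded time it therefore stays at most $2\omega'h$. If $2\omega'h<\arccos(1/\alpha_i)$, the distance then decreases at a fixed positive rate. ∎

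The team consists of captors $P_k$, $k\in\mathcal K$, and $N\ge1$ further cars $P_i$, $i\in\mathcal W$, called *sweepers*. We fix the number of pursuers, all speeds and turning radii, and the capture radii of the captors. The capture radii of the sweepers are the small parameters. With extrema taken over $\mathcal W$, put

$$v_-=\min_i\alpha_i-1,\qquad v_+=\max_i\alpha_i+1,\qquad A=\max_i\alpha_i^2/\kappa_i .$$

Constants implicit in $O(\cdot)$ may depend on the fixed data and on a tolerance $\varepsilon$. Constants named $C,C_1,\dots$ may also depend on the sweepers' capture radii. Neither kind depends on the initial state, the inputs or time.

## 3 Return Paths of One Car

Fix a unit vector $n$, and choose coordinates with $x_E(0)=0$ and $n=(1,0)$. In the *moving frame*, the players have positions

$$z(t)=x_E(t)-tn,\qquad q_i(t)=x_{P_i}(t)-tn .$$

A sweeper's velocity $w_i=\dot q_i$ satisfies $v_-\le\|w_i\|\le v_+$ and $\|\dot w_i\|\le A$. The evader's *lag* is $\lambda(t)=-n^\top z(t)$. It is nondecreasing, and $\|x_E(t)\|\le t$ gives

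$$\|z(t)\|^2\le2t\lambda(t). \tag{3}$$

In this frame the evader cannot move forward. A slow sideways move costs little lag, whereas a backward move costs its full length. The costly passes are therefore those with $n^\top w_i=0$, that is, $\cos\theta_i=1/\alpha_i$. We call these headings *broadside*. This section computes how soon a car can repeat such a pass.

**Definition 2** (Return path). Let $\alpha>1$ and $\gamma=1/\alpha$. A *return path* of length $L>0$ is a 1-Lipschitz function $\theta:[0,L]\to\mathbb R$ such that

$$\cos\theta(0)=\cos\theta(L)=\gamma,\qquad \int_0^Le_{\theta(s)}\,ds=(\gamma L,0).$$

Here $s$ is arc length in units of $\kappa$. After time $\kappa L/\alpha$, the car is broadside again at the same point of the moving frame.

Let $\psi=\arccos\gamma$ and $G(s)=\sin s-\gamma s$. On $[0,\pi]$, the function $G$ is strictly concave and largest at $\psi$, with $G(0)=0>G(\pi)$. Hence there is a unique $\phi\in(\psi,\pi)$ with $2G(\phi)=G(\psi)$.

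**Theorem 1** (Shortest return). *The least length of a return path is*

$$\ell(\alpha)=\min\Big\{4\phi-2\psi,\ \frac{2\pi\alpha}{\alpha-1}\Big\}. \tag{4}$$

*Proof.* We first exhibit two return paths. We then bound an arbitrary one by counting how often it takes each heading.

The *weave* turns at unit rate from $\psi$ up to $\phi$, down to $-\phi$, and up to $-\psi$. Its length is $4\phi-2\psi$. The integral of $\sin\theta$ vanishes by symmetry, and the integral of $\cos\theta-\gamma$ is $4G(\phi)-2G(\psi)=0$.

The *loop* turns at unit rate from $\psi$ down to $\psi-2\pi$, with a straight piece of length $2\pi\gamma/(1-\gamma)$ at heading $0$. It is a return path of length $2\pi/(1-\gamma)$.

Now let $\theta$ be any return path. Let $[m-h,m+h]$ be its range, where $h>0$ because $\gamma<1$. Let $J=[m_0-j,m_0+j]$ be the interval between $\theta(0)$ and $\theta(L)$. The path traverses $J$ at least once and the rest of its range at least twice. Since $|\theta'|\le1$, every continuous function $\Phi$ that is nonnegative on the range satisfies

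$$\int_0^L\Phi(\theta(s))\,ds\ \ge\ 2\int_{m-h}^{m+h}\Phi-\int_J\Phi . \tag{5}$$

If $h\ge\pi$, then $\Phi=1-\cos$ gives $(1-\gamma)L\ge2\pi$, as required.

Suppose $h<\pi$. Up to a shift by a multiple of $2\pi$, the interval $J$ is a point, $[-\psi,\psi]$ or $[\psi,2\pi-\psi]$. Taking $\Phi=1$ in (5) gives $L\ge L_0:=4h-2j$. Taking $\Phi=\cos(\cdot-m)-\cos h$ gives

$$\gamma L\cos m-(L-L_0)\cos h\ \ge\ 4\sin h-2\sin j\cos(m-m_0)\ \ge\ 4\sin h-2\sin j. \tag{6}$$

*Case 1: $j\in\{0,\psi\}$.* If $h\ge\phi$, then $L\ge L_0\ge4\phi-2\psi$. Let $h<\phi$. Using $\cos m\le1$ in (6), we obtain

$$(L-L_0)(\gamma-\cos h)\ge4G(h)-2G(j).$$

The right side is positive. For $j=0$ this holds because $G>0$ on $(0,\phi]$, and for $j=\psi$ because $\psi\le h<\phi$. Hence $\gamma>\cos h$. Since $G(j)\le2G(\phi)$, the right side is also at least

$$4\int_h^\phi(\gamma-\cos s)\,ds\ge4(\phi-h)(\gamma-\cos h).$$

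Thus $L\ge L_0+4(\phi-h)\ge4\phi-2\psi$.

*Case 2: $J=[\psi,2\pi-\psi]$.* Here $h\ge j=\pi-\psi>\pi/2$ and $|m-\pi|\le h-j<\psi$, so $\cos m<0$. If $h<5\pi/6$, then (6) gives

$$(L-L_0)(-\cos h)\ge4\sin h-2=4\int_h^{5\pi/6}(-\cos s)\,ds\ge4\Big(\frac{5\pi}6-h\Big)(-\cos h).$$

Hence $L\ge10\pi/3-2j=4\pi/3+2\psi$. If $h\ge5\pi/6$, the same bound follows from $L\ge L_0$. Finally, $\sqrt3/2<\pi/3$ implies

$$G(\psi+\pi/3)<\tfrac12\sin\psi-\gamma\psi<G(\phi).$$

So $\phi<\psi+\pi/3$, and therefore $L>4\phi-2\psi$. ∎

**Definition 3** (Return time and delay rate). For a sweeper $P_i$, let

$$T_i=\frac{\kappa_i\ell(\alpha_i)}{\alpha_i},\qquad \mu_i=\frac{2r_i}{T_i}.$$

For $I\subseteq\mathcal W$, let $\mu_I=\sum_{i\in I}\mu_i$, and write $\mu=\mu_{\mathcal W}$.

Thus $\mu_i$ is one capture diameter per return time. The strategies below use two steering facts.

**Lemma 2** (Steering).

1. *Two configurations (position and heading) of $P_i$ at distance $d$ can be joined by a path of any prescribed length $L\ge d+21\kappa_i$.*
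2. *There is $c_0>0$, depending only on the speeds, with the following property. For every $\xi\ge0$, a broadside sweeper $P_i$ can be broadside again after time exactly $T_i+\xi$, displaced in the moving frame by any prescribed vector of norm at most $c_0\xi$. Its final heading does not depend on this vector.*

*Proof.* For (1), the left–straight–left path of Dubins (1957) has length at most $d+(2+4\pi)\kappa_i$. Append a full circle of suitable radius at least $\kappa_i$, and note that $2+6\pi<21$.

For (2), take the shorter of the weave and the loop, or its mirror image. It takes the headings $0,\phi,-\phi$ modulo $2\pi$. At these headings the velocities in the moving frame are $(\alpha_i-1,0)$ and $(\alpha_i\cos\phi-1,\pm\alpha_i\sin\phi)$. They span a triangle with the origin in its interior. Inserting straight pieces of total duration $\xi$ at these headings produces any displacement in $\xi$ times this triangle. ∎

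## 4 The Speed of the Evader against Sweepers

### 4.1 A pursuit strategy

**Theorem 2** (Enforceable delay). *For every $\varepsilon\in(0,1)$ there are $\mu_0,d_*>0$ such that, if $\mu\le\mu_0$, then for each $d>0$ there is $C(d)$ with the following property. If the sweepers in $I\subseteq\mathcal W$ start within distance $d$ of $E$, they have a strategy under which, until capture,*

$$\|x_E(t)-x_E^0\|\le(1-\mu_I+\varepsilon\mu)\,t+C(d). \tag{7}$$

*Moreover, each of them is within distance $d_*$ of $E$ for $t\ge C(d)$.*

*Proof.* The sweepers play in rounds. In each round they sweep adjacent strips of a moving frame in open loop, which forces a lag. The direction of each round is chosen radially. Put $\varepsilon'=\varepsilon/2$.

*Regrouping.* Fix $h\ge2$ with $(\alpha_i-1)h\ge21\kappa_i+1$ for all $i\in\mathcal W$. By Lemma 2(1), in time $h$ a sweeper at distance $d'$ from $E$ can advance $\min\{d',h+1\}$ towards the position that $E$ had at the start of the step. The new distance is at most $\max\{d'-1,h\}$. Hence sweepers within distance $d$ are within distance $h$ after time $h\lceil d\rceil$. Every round starts with the sweepers of $I$ within distance $h$.

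*The schedule.* Let $T_p=\max_i(h+1+21\kappa_i)/(\alpha_i-1)$. Give each sweeper *pass times* spaced by $(1+\varepsilon')T_i$ throughout $[T_p+1,\,T-T_p-1]$, with offsets that make all pass times distinct. Take $T$ so large that the number $m_i$ of pass times of $P_i$ satisfies

$$(1-\varepsilon')T/T_i\le m_i\le T/T_i .$$

Choose $\sigma>0$ so that the windows of half-length $\sigma$ around the pass times are disjoint, and

$$2v_+\sigma\le1,\qquad 3v_+\sigma\le c_0(\varepsilon'T_i-2\sigma)\quad(i\in\mathcal W).$$

Put $T'=h\lceil2T\rceil$. None of these choices depends on the capture radii. Take $\mu_0$ so small that

$$\mu T\le v_+\sigma,\qquad T\sqrt{2\mu}<v_-\sigma,\qquad \mu T(T+T')\le1. \tag{8}$$

*One round.* Given a direction $n$, measure time from the start of the round and use the moving frame centered at $E$. List the passes of the sweepers in $I$ chronologically, with times $t^{(p)}$ and capture radii $r^{(p)}$, $p=1,\dots,m$. Put $\lambda_0=0$ and $\lambda_p=\lambda_{p-1}+2r^{(p)}$. Then

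$$(1-\varepsilon')\mu_IT\le\lambda_m\le\mu T .$$

In window $p$, the scheduled car $P_i$ drives straight and broadside along

$$q_i(t)=\Big(-\lambda_{p-1}-r^{(p)},\ \pm\sqrt{\alpha_i^2-1}\,\big(t-t^{(p)}\big)\Big).$$

These segments lie within distance one of the origin. By Lemma 2(1) and the choice of $T_p$, each car can reach its first segment on time, and it can go from its last segment to the origin at time $T$. Between two of its windows it has time $(1+\varepsilon')T_i-2\sigma$ and needs a displacement of at most $2v_+\sigma+\mu T\le3v_+\sigma$. Lemma 2(2) provides this motion and determines the sign of the next pass.

We claim that an uncaptured evader has $\lambda(T)\ge\lambda_m$. Otherwise, (3) and (8) give $\|z\|<v_-\sigma$ on $[0,T]$. Since $\sqrt{\alpha_i^2-1}\ge v_-$, each window then contains an instant at which the car and the evader have the same second coordinate. At this instant,

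$$|\lambda-\lambda_{p-1}-r^{(p)}|>r^{(p)} .$$

The lag is nondecreasing. So if $\lambda\ge\lambda_{p-1}$ before the window, then $\lambda>\lambda_p$ after it. Induction on $p$ gives a contradiction, which proves the claim.

If $\lambda(T)\le1/T$, then $\|z(T)\|\le\sqrt2\le h$ by (3), and the round ends. Otherwise the sweepers, which are within distance $2T$ of $E$, regroup for time $T'$. In that case the lag is at least $1/T\ge\mu(T+T')$. In both cases, a round of duration $T_*\in\{T,T+T'\}$ produces a lag of at least $(1-\varepsilon')\mu_IT_*$. During any round, the distances to $E$ are at most $d_*:=h+v_+(T+T')$.

*The direction.* At the start of a round, choose $n$ so that $x_E-x_E^0=sn$ with $s\ge0$. Let $\Delta$ be the evader's displacement in the round. If $s\ge s_0:=(T+T')/(\varepsilon'\mu)$, then

$$\|sn+\Delta\|\le s+n^\top\Delta+\frac{\|\Delta\|^2}{2s}\le s+(1-\mu_I+\varepsilon\mu)T_* .$$

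Given $t$, sum this inequality over the complete rounds that follow the last round starting with $s<s_0$, or over all complete rounds if there is none. This proves (7) with $C(d)=h\lceil d\rceil+s_0+2(T+T')$. ∎

### 4.2 A matching evasion strategy

We next show that no pursuit strategy does better to first order. We also show that a sweeper contributes nothing at this order until the evader leaves its initial enclosure region.

**Theorem 3** (Limit on the delay). *For every $\varepsilon\in(0,1)$ there is $\mu_0>0$ such that the following holds if $\mu\le\mu_0$. Suppose that every sweeper starts at distance at least $\varepsilon$ from $E$, and let $n$ be a unit vector. Then $E$ has a strategy under which no sweeper ever captures it, $n^\top x_E$ is nondecreasing, $x_E$ stays within distance $\varepsilon$ of the ray from $x_E^0$ in direction $n$, and*

$$\lambda(t)\le\sum_{i\in\mathcal W}\mu_i\big(t-\rho_i(n)\big)_++\varepsilon\mu t+\varepsilon\qquad(t\ge0). \tag{9}$$

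*Proof.* The evader plays in short stages, during which the cars move almost straight. It sidesteps oblique cars and drops behind nearly broadside cars. Theorem 1 then bounds how often it has to drop behind.

Use the moving frame. Let $R=\sum_{i\in\mathcal W}r_i=O(\mu)$, $\tau=R^{2/3}$ and $\varepsilon'=\varepsilon/5$. All estimates below are for sufficiently small $R$.

*An angular tolerance.* There is $\zeta>0$ with the following property. If a sweeper's motion on $[t,t']$ satisfies

$$t'-t\ge\frac{v_-}A,\qquad |n^\top w_i(t)|,\ |n^\top w_i(t')|\le\zeta,\qquad \frac{\|q_i(t')-q_i(t)\|}{t'-t}\le\zeta, \tag{10}$$

then $t'-t\ge T_i/(1+\varepsilon')$. Otherwise, let $\zeta\to0$ and apply the Arzelà–Ascoli theorem to the headings. The limit is a return path of positive duration less than $T_i$, contrary to Theorem 1.

Fix $\delta\in(0,\varepsilon']$ with $\delta v_+<\zeta$, and set

$$B=v_++1,\qquad H=2+\frac{2N(B+1)}{v_-},\qquad M=3+\frac{9N}\delta,\qquad \eta=AH^2\tau^2 .$$

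Note that $\eta=O(R^{4/3})$, so $\eta/R\to0$ and $R/\tau\to0$.

*Stages.* Call a time *quiet* if $\|q_i-z\|\ge B\tau$ for all sweepers. Time $t_0=0$ is quiet. At a quiet time $t_k$, write $z_k=z(t_k)$ and form the predictions

$$\hat q_i(t)=q_i(t_k)+(t-t_k)w_i(t_k).$$

Each prediction is within distance $(B+1)\tau$ of $z_k$ for a time of at most $2(B+1)\tau/v_-$. So we can choose $t_{k+1}\in[t_k+\tau,t_k+H\tau]$ at which all predictions are at least that far from $z_k$. On $[t_k,t_{k+1}]$ we have $\|q_i-\hat q_i\|<\eta$. The evader will remain within $MR$ of $z_k$ during the stage, so $t_{k+1}$ is quiet too.

Call $P_i$ a *threat* in this stage if $\|\hat q_i(t)-z_k\|\le(M+2)R$ for some $t\in[t_k,t_{k+1}]$. Select one such time and call it a *pass* of $P_i$. A car that is not a threat cannot capture in this stage. The threat and its pass are *direct* if $|n^\top w_i(t_k)|<\delta\|w_i(t_k)\|$, and *oblique* otherwise. Let $\Gamma_i$ be the full line traced by $\hat q_i$.

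*The dodge.* If there is no threat, the evader plays $u_E=n$ and so rests in the moving frame.

Otherwise, it first chooses $b$ such that $z_k+(0,b)$ is at distance at least $4R$ from the line of every oblique threat. Each such line excludes an interval of values of $b$ of length at most $8R/\delta$. We may therefore take $|b|\le9NR/\delta$, with $b$ of sign opposite to the second coordinate of $z_k$. This keeps that coordinate at most $9NR/\delta\le\varepsilon$ in absolute value at all times.

Next, it chooses the least $a\ge b^2/\tau$ such that $z_{k+1}=z_k+(-a,b)$ is at distance at least $r_i+\eta$ from the line $\Gamma_i$ of every direct threat. Each such line excludes an open interval of length at most $2(r_i+\eta)/\sqrt{1-\delta^2}\le2(1+\delta)(r_i+\eta)$. Hence

$$a\le2(1+\delta)\sum_{i\ \rm direct}r_i+O(R^{4/3}). \tag{11}$$

In particular, $a+\eta\le3R$. So $\|z_{k+1}-z_k\|\le MR$, and $z_{k+1}$ is at distance at least $R+\eta$ from the oblique lines.

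The evader plays $u_E=(1-a/\tau,\,b/\tau)$ on $[t_k,t_k+\tau]$ and $u_E=n$ for the rest of the stage. This is admissible because

$$\|u_E\|^2\le1-a/\tau+b^2/\tau^2\le1 .$$

On $[t_k,t_k+\tau]$, every sweeper is at distance at least $B\tau-v_+\tau-MR>R$. Afterwards the evader rests at $z_{k+1}$, where no threat can capture it in this stage. Thus it is never captured by a sweeper. Also, $n^\top u_E\ge0$ and $\|\dot z\|\le MR^{1/3}$ throughout.

*Counting passes.* At a pass of $P_i$ we have $\|q_i-z\|\le(2M+3)R$. Let $t<t'$ be two passes of the same car. A quiet time lies between them, and $q_i-z$ has speed at most $B$. Hence $t'-t\ge\tau/2$, and

$$\frac{\|q_i(t')-q_i(t)\|}{t'-t}\le\frac{2(2M+3)R}{t'-t}+MR^{1/3}=O(R^{1/3}).$$

The left side is at least $v_--A(t'-t)/2$, so $t'-t\ge v_-/A$. If both passes are direct, then $|n^\top w_i|\le\delta v_++AH\tau\le\zeta$ at $t$ and $t'$. In that case (10) holds, and $t'-t\ge T_i/(1+\varepsilon')$.

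If $t'$ is any pass of $P_i$, then $f_i(x_E^0+t'n)\le\|q_i(t')\|=O(R+R^{1/3}t')$. By (2), the passes of $P_i$ in the stages begun by time $t$ lie in

$$\big[\rho_i(n)-O(R^{1/3}(1+t)),\ t+H\tau\big].$$

These stages contain $O(1+t)$ passes in total. The number of direct passes of $P_i$ among them is at most

$$1+\frac{1+\varepsilon'}{T_i}\Big(\big(t-\rho_i(n)\big)_++O(R^{1/3}(1+t))\Big).$$

The lag grows only in stages with a pass. Summing (11) therefore gives

$$\lambda(t)\le(1+\varepsilon')^2\sum_i\mu_i\big(t-\rho_i(n)\big)_++O(R+R^{4/3}t).$$

Since $(1+\varepsilon')^2\le1+\varepsilon/2$ and $R=O(\mu)$, this implies (9) for small $\mu$. ∎

**Remark 1.** Theorems 2 and 3 show that the best long-run speed that the evader can guarantee against the sweepers is

$$1-(1+o(1))\sum_{i\in\mathcal W}\frac{2\alpha_ir_i}{\kappa_i\ell(\alpha_i)}$$

as their radii tend to zero. A car can always act as if its capture radius were smaller. Hence every faster car with $r>0$, small or not, can hold an uncaptured evader's long-run speed below a constant less than one.

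## 5 Team Enclosure Function

We now assume $\mathcal K\ne\emptyset$ and allow arbitrary initial positions and headings.

**Definition 4** (Team enclosure function). For $x=x_E^0+sn$, with $s\ge0$ and $\|n\|=1$, let

$$\Lambda(x)=\sum_{i\in\mathcal W}\mu_i\big(s-\rho_i(n)\big)_+,\qquad F(x)=\min_{k\in\mathcal K}\frac{f_k(x)}{\alpha_k}-\Lambda(x). \tag{12}$$

The minimum in (12) describes the intersection of the captors' enclosure regions, as in Yan et al. (2023). The sweepers enter through a sum instead. The term $(s-\rho_i(n))_+$ is the length of the part of the segment from $x_E^0$ to $x$ that lies outside the enclosure region of $P_i$.

By implicit differentiation, the derivative of $\rho_i$ with respect to the polar angle is at most $\rho_i/(\alpha_i-1)$ in absolute value. Hence $\Lambda$ is Lipschitz with constant $\mu(1+1/v_-)$. It follows that $F$ is Lipschitz with constant $2+O(\mu)$, uniformly in the state.

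**Theorem 4** (Reachable region to first order). *For every $\varepsilon\in(0,1)$ there is $\mu_0>0$ such that, if $\mu\le\mu_0$, there is $C$ for which the following statements hold at every initial state.*

1. *The team has a strategy, independent of the goal, that captures $E$ in finite time and ensures until capture that*
$$F(x_E(t))\ge-\varepsilon\mu\|x_E(t)-x_E^0\|-C .$$
2. *Suppose that every sweeper starts at distance at least $\varepsilon$ from $E$. If*
$$F(x)>\varepsilon\mu\|x-x_E^0\|+\varepsilon,$$
*then $E$ has a strategy that brings it uncaptured to within distance $\varepsilon$ of $x$.*

*Proof.* For (1), we replace the evader by an averaged evader, whose speed is bounded by Theorem 2. Each car follows a guide that intercepts the averaged evader by parallel pursuit. For (2), we use Theorem 3.

*The strategy for (1).* Apply Theorem 2 with $\varepsilon'=\varepsilon/5$, and put $\Theta=C(d_*)/(\varepsilon'\mu)$. Divide time into epochs of length $\Theta$. Let $\hat x$ be the linear interpolation of $x_E$ between the multiples of $\Theta$, over the epochs completed before capture. Write $\hat u$ for its velocity. Then $\|\hat x(t)-x_E(t)\|\le\Theta$, and $\hat x(t)$ is known by time $t+\Theta$.

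For each pursuer, let $e_i$ be the unit vector from $x_{P_i}^0$ to $x_E^0$, and let $\beta_i=\alpha_i-\mu^2>1$. Its guide $g_i$ starts at $x_{P_i}^0$ and obeys

$$\dot g_i=\hat u^\perp+\sqrt{\beta_i^2-\|\hat u^\perp\|^2}\;e_i,$$

where $\hat u^\perp$ is the component of $\hat u$ orthogonal to $e_i$. The vector $\hat x-g_i$ remains a multiple of $e_i$, and its length decreases at rate at least $\beta_i-1$. Let $t_i$ be the time at which it vanishes, with $t_i=\infty$ if play ends first. Set $g_i=x_{P_i}^0$ at negative times.

Let $h'=21\max_i\kappa_i/\mu^2$. Until time $t_i+\Theta$, the car $P_i$ drives from $g_i((j-1)h'-\Theta)$ to $g_i(jh'-\Theta)$ during each interval $[jh',(j+1)h']$. This is possible by Lemma 2(1). At time $t_i+\Theta$, its distance to $E$ is thus bounded independently of the state.

At that time a captor switches to its capture strategy. Hence capture occurs in finite time, and no later than $t_*+C_1$, where $t_*=\min_{k\in\mathcal K}t_k$.

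A sweeper instead runs the strategy of Theorem 2 on its own. It becomes *active* at the first subsequent start of an epoch at which it is within distance $d_*$ of $E$. This happens by time $t_i+C_2$. At the start of every epoch, the active sweepers restart the strategy of Theorem 2 together. Since $\Theta\ge C(d_*)$, they are within distance $d_*$ again at the end of the epoch.

Let $I(t)$ be the active set. By (7) and the choice of $\Theta$,

$$\|\hat u(t)\|\le1-\nu(t),\qquad \nu(t):=\big(\mu_{I(t)}-2\varepsilon'\mu\big)_+ .$$

The integral $V(t)=\int_0^t\nu$ satisfies $V(t)\le\mu t$ and

$$V(t)\ge\sum_{i\in\mathcal W}\mu_i(t-t_i)_+-2\varepsilon'\mu t-\mu C_2. \tag{13}$$

*An inequality for the guides.* Let $x=\hat x(t)$, $s=\|x-x_E^0\|$ and $Z=t-s-V(t)\ge0$. For a pursuer with $t\le t_i$, put

$$p=e_i^\top(x-x_E^0),\qquad Q=\int_0^t\sqrt{\beta_i^2-\|\hat u\|^2}.$$

The guide has not passed $\hat x$, so Minkowski's inequality gives

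$$\|x_E^0-x_{P_i}^0\|+p\ \ge\int_0^t\sqrt{\beta_i^2-\|\hat u\|^2+(e_i^\top\hat u)^2}\ \ge\sqrt{Q^2+p^2}.$$

Squaring and adding $s^2-p^2$ yields $\|x-x_{P_i}^0\|^2\ge Q^2+s^2$. Since $\|\hat u\|\le1-\nu$ and $0\le\nu\le\mu$, we also have

$$\sqrt{\beta_i^2-1}\,\sqrt{\beta_i^2-\|\hat u\|^2}\ge\beta_i^2-1+\nu-O(\mu^2).$$

The Cauchy–Schwarz inequality now gives

$$\beta_i\|x-x_{P_i}^0\|\ge s+\sqrt{\beta_i^2-1}\,Q\ge\beta_i^2\big(s+V(t)\big)+(\beta_i^2-1)Z-O(\mu^2t).$$

With $c_1=\min_i(1-\alpha_i^{-2})$, we conclude that

$$\frac{f_i(x)}{\alpha_i}\ge V(t)+c_1Z-O(\mu^2t)-r_i\qquad(t\le t_i). \tag{14}$$

*The bound on $F$.* Let $t\le t_*$, so that (14) holds for all captors. If $c_1Z\ge2\mu t$, then (14) and $\Lambda(x)\le\mu t$ give $F(x)\ge-\max_kr_k$ for small $\mu$.

Otherwise $t-s=O(\mu t)$, and in particular $t\le2s$. Write $x=x_E^0+sn$. The lag of $\hat x$ in direction $n$ is at most $t-s$ on $[0,t]$. By (3),

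$$\|\hat x(t')-x_E^0-t'n\|=O(\sqrt\mu\,t)\qquad(t'\le t).$$

For a sweeper $P_i$, apply (14) at time $t'=\min\{t,t_i\}$. Since $f_i$ is $(\alpha_i+1)$-Lipschitz,

$$f_i(x_E^0+t'n)\ge-O(\sqrt\mu\,t)-r_i .$$

By (2), $t'\le\rho_i(n)+O(\sqrt\mu\,t+1)$. Therefore

$$(t-t_i)_+=t-t'\ge\big(s-\rho_i(n)\big)_+-O(\sqrt\mu\,t+1).$$

Insert this in (13), and use (14) for the captors. For small $\mu$ we obtain

$$F(x)\ge-4\varepsilon'\mu s-O(\mu^{3/2}s)-C_3\ge-\varepsilon\mu s-C_3 .$$

Finally, let $t''$ be any time before capture, and put $t=\min\{t_*,\Theta\lfloor t''/\Theta\rfloor\}$. Then $\|x_E(t'')-\hat x(t)\|\le C_1+2\Theta$. Statement (1) follows because $F$ is Lipschitz.

*Proof of (2).* Write $x=x_E^0+sn$, and let $E$ use Theorem 3 in direction $n$ with tolerance $\varepsilon'=\varepsilon/3$. Its progress $y=t-\lambda(t)$ is continuous, nondecreasing and unbounded. Substituting $t=y+\lambda$ in (9) gives

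$$(1-2\mu)\lambda\le\Lambda(x_E^0+yn)+\varepsilon'\mu y+\varepsilon' .$$

Since $\Lambda(x_E^0+yn)\le\mu y$, for $\mu\le\varepsilon'/8$ this implies

$$\lambda\le\Lambda(x_E^0+yn)+2\varepsilon'\mu y+2\varepsilon' .$$

Hence every captor satisfies

$$\begin{aligned}\|x_E(t)-x_{P_k}(t)\|-r_k&\ge f_k(x_E^0+yn)-\alpha_k\lambda-\varepsilon'\\&\ge\alpha_k\big(F(x_E^0+yn)-\varepsilon\mu y-\varepsilon\big).\end{aligned}$$

The last expression decreases in $y$ and is positive at $y=s$. So $E$ is not captured while $y\le s$. When $y=s$, it is within distance $\varepsilon$ of $x$. ∎

**Remark 2.** The team wins if $F(x)<-\varepsilon\mu\|x-x_E^0\|-C$ on the whole goal. The evader beats the team if statement (2) applies to a point whose $\varepsilon$-neighborhood lies in the goal. At range $D$, the correction $\Lambda$ can be as large as $\mu D$, while the gap between these two tests is $2\varepsilon\mu D+C+\varepsilon$. Thus (12) is exact to first order in $\mu$ at long range.

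## 6 Limits of Coalition Reduction

Theorem 1 of Yan et al. (2023) states that, for any PEFs, a coalition with positive safe distance has a subcoalition of at most two pursuers with the same safe distance. On this basis, their task allocation considers only single cars and pairs. We show that, once sweepers are present, this restriction can lose a margin proportional to the range.

**Lemma 3** (Margin and ERP winning). *Suppose that a pursuit strategy keeps $E$ at distance at least $m>0$ from the goal until capture, against every input. Then it keeps the positional safe distance at least $m$ until capture.*

*Proof.* At any time before capture, $E$ may start to run straight towards a point $x$ in the intersection of the current enclosure regions. All the positional PEFs of that instant are positive on this segment before $x$. So $E$ comes arbitrarily close to $x$ uncaptured, and $x$ must be at distance at least $m$ from the goal. ∎

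**Theorem 5** (All cars are needed). *Fix an interior point $x_G$ of the goal, a captor $P_0$, and an integer $N\ge2$. Let $P_1,\dots,P_N$ be sweepers with common parameters $\alpha>1$, $\kappa$ and $r$. For every sufficiently small $r$ there is $D_0$ with the following property. Consider any state, with arbitrary headings, such that $D:=\|x_E^0-x_G\|>D_0$ and*

$$1<\|x_{P_i}^0-x_E^0\|<\frac{(\alpha-1)D}{6N}\qquad(i=1,\dots,N),$$

$$\Big(1-\frac2{3N}\Big)\mu D<\frac{\|x_{P_0}^0-x_G\|}{\alpha_0}-D<\Big(1-\frac1{3N}\Big)\mu D .$$

*Then the following statements hold.*

1. *The $N+1$ pursuers can capture $E$ while keeping the positional safe distance at least $\mu D/(40N)$. In particular, the state is ERP winning with the strategies of Section 2.2.*
2. *The evader beats every proper subcoalition.*
3. *Take any PEFs and any $m\ge0$ such that every coalition of one or two pursuers wins whenever its safe distance exceeds $m$. Under these PEFs, the safe distance of the whole team at this state is at most $m$.*

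*Proof.* The captor is late by more than $N-1$ sweepers can make up, but by less than $N$ can. Choose $\varepsilon\le1/(12N)$ so that the closed disk of radius $\varepsilon$ about $x_G$ lies in the goal. Take $r$ small enough for Theorems 3 and 4 to apply with $N$ and with $N-1$ sweepers.

For (1), the first condition gives $\rho_i(n)<D/(6N)$ for all $n$. Hence $\Lambda(x_G)>(1-\frac1{6N})\mu D$ and $F(x_G)<-\mu D/(6N)$. The function

$$\tilde F(x)=F(x)+\varepsilon\mu\|x-x_E^0\|$$

is 3-Lipschitz for small $r$, and $\tilde F(x_G)<-\mu D/(12N)$. By Theorem 4(1), the team can capture $E$ while keeping $\tilde F(x_E)\ge-C$. Therefore

$$\|x_E(t)-x_G\|\ge\frac{\mu D}{36N}-\frac C3 .$$

The goal is bounded, so for large $D$ the evader stays at distance at least $\mu D/(40N)$ from it. Now apply Lemma 3.

For (2), it suffices to remove one pursuer, since the evader can simulate any further absent cars. If $P_0$ is removed, Theorem 3 in the direction of $x_G$ brings $E$ to the goal. If a sweeper is removed, the function $F'$ of the remaining team satisfies

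$$F'(x_G)>\Big(1-\frac2{3N}\Big)\mu D-r_0-\Big(1-\frac1N\Big)\mu D=\frac{\mu D}{3N}-r_0 .$$

For large $D$ this exceeds $\varepsilon\mu D+\varepsilon$, so Theorem 4(2) applies.

For (3), suppose that the safe distance of the team exceeded $m$. By the theorem of Yan et al. (2023) quoted above, so would that of some coalition of at most two pursuers. This coalition would win, contrary to (2). ∎

**Remark 3.** The sweepers in Theorem 5 violate (1), so the one-car and two-car winning conditions of Yan et al. (2023) do not apply to them. Their constraint reduction also remains true, because it concerns the safe distance at a single instant. What fails is the inference that an ERP winning coalition always contains a winning pair. At the states of Theorem 5, an allocation restricted to winning single cars and pairs has no admissible assignment.

## 7 Numerical Values

Table 2 evaluates (4). The weave is the shorter return path in the first five columns, and the loop is shorter in the last. The two lengths agree at $\alpha\approx12.5$.

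**Table 2. Return length and delay coefficient**

| $\alpha$ | 1.5 | 2 | 4 | 5 | 10 | 20 |
|---|---|---|---|---|---|---|
| $\ell(\alpha)$ | 3.56 | 4.51 | 5.86 | 6.14 | 6.71 | 6.61 |
| $2\alpha/\ell(\alpha)$ | 0.84 | 0.89 | 1.36 | 1.63 | 2.98 | 6.05 |

For example, at speed ratio five, the first-order loss of speed is about $1.63\,r/\kappa$ per sweeper.

## 8 Conclusion

We determined, to first order in their capture radii, how much a fixed number of non-capturing cars can contribute to a Homicidal Chauffeur reach-avoid game. Each car costs the evader one capture diameter per shortest broadside return, and no pursuit strategy does better at this order. The contributions add, which gives a correction to the positional PEF and rules out any coalition bound that is uniform in the capture radii.

The threshold $\mu_0$ comes partly from a compactness argument. It is not explicit, and it may depend on the number of cars. It remains open whether the additive law holds uniformly in that number, and what the evader's best speed is for radii that are not small but still do not permit capture.
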